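\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,float,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sig}{\hat{\Sigma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{How Many Directions Does Ellipsoidal Sampling Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The parameter-free zeroth-order method POEM-ES draws its perturbations from a continuous distribution on an ellipsoid. Suppose that they are drawn from a finite list with the same covariance. On nonsmooth convex problems the method can then stall at a positive error, however small the smoothing radius is. We determine how long the list must be for this relative error to be at most $\eps$.

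For a well-conditioned $d$-dimensional ellipsoid, the shortest list has between $(cq)^{d-2}$ and $(Cq)^d$ entries, where $q=\min\{1/\eps,\ d^{1/4}/\sqrt{\eps}\}$. This gives the number of bits per coordinate up to an additive constant for all $\eps\geqslant 2^{-d}$, and shows a change of regime at $\eps=d^{-1/2}$.

For independent coordinates we compute the limiting error exactly. In high dimension it is $1/\sqrt2$ for random signs, and $(\pi+o(1))/k$ for the best distribution with $k$ values. With $\lceil 2\pi/\eps\rceil$ values per coordinate, POEM-ES reaches relative error $\eps$ after $\tilde{\mathcal O}(\tr(\Sig^{-1})/\eps^2)$ queries, for every normalized preconditioner $\Sig$.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in X} f(x)\triangleq\E_{\xi}[F(x;\xi)],
\end{equation}
in which $X\subset\R^d$ is compact and convex, each $F(\cdot;\xi)$ is convex and Lipschitz, and each sample $\xi$ can be evaluated at two points.

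The standard methods estimate a gradient by a finite difference along a random direction. When the direction is spherical or Gaussian, the mean of this estimate is the gradient of a smoothed objective. This identity underlies the work of Flaxman et al.~\cite{fkm} and of Nesterov and Spokoiny~\cite{ns}. Duchi et al.~\cite{djww} and Shamir~\cite{shamir} obtained the optimal dependence on the dimension. Ren and Luo~\cite{poem} combined Shamir's estimator with the DoG step size~\cite{dog} to obtain the parameter-free method POEM. Sholokhov and Rogozin~\cite{poemes} replaced the sphere by an ellipsoid with shape matrix $\Sig$. Their method, POEM-ES, is analyzed by applying the divergence theorem to the whole ellipsoid.

Finite sets of directions are also common. SPSA uses random signs~\cite{spall} and has been studied for nondifferentiable objectives~\cite{hfm}. Some federated methods use a fixed pool of random seeds~\cite{seeds}. On smooth objectives the correct covariance suffices for the bias to vanish, and Ma and Huang~\cite{mh} show that signs and coordinate directions even minimize the variance. For nonsmooth objectives, Khan and Yuan~\cite{ky} prove that central differences along the four compass directions yield a subgradient in the plane. Their formula does not extend to three variables.

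We ask how much of the ellipsoid POEM-ES needs. Keep the algorithm and the covariance of its perturbations, but allow only $N$ different perturbations, with arbitrary lengths and probabilities. Call the worst limiting relative error of the resulting method its \emph{error floor}. We prove three results.
\begin{enumerate}
\item For bounded condition number, the least $N$ that gives floor $\eps\in[2^{-d},1/2]$ satisfies
\[
\frac{\log_2N}{d}=
\begin{cases}
\log_2(1/\eps)+\mathcal O(1), & \eps\geqslant d^{-1/2},\\[2pt]
\frac12\log_2(1/\eps)+\frac14\log_2 d+\mathcal O(1), & \eps\leqslant d^{-1/2}
\end{cases}
\]
(Theorem~\ref{thm:count}). The lower bound assumes no product structure.
\item For independent coordinates, the floor in high dimension is given exactly by a one-dimensional formula (Theorem~\ref{thm:exact}).
\item An asymptotically optimal distribution with $k$ values adds only $\pi/k$ to the convergence bound, in every dimension and for every $\Sig$ (Theorem~\ref{thm:rate}).
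\end{enumerate}

The closest quantitative results we know concern the integration of convex functions. The optimal error with $N$ nodes has order $N^{-2/d}$ in fixed dimension~\cite{knp}, and exponentially many nodes are needed as $d$ grows~\cite{hnw}. Those lower bounds concern one prescribed integral. An optimization method can use any subgradient, and the planar result of~\cite{ky} shows that this freedom can remove the error entirely. Our lower bound therefore uses functions that are constant along a random line, so that all subgradients agree in that direction. For independent coordinates, this test is related to the characterization of the normal law by Kagan, Linnik and Rao~\cite{klr}. Our constructions use the zero-bias transform~\cite{gr} and a discrete version of the squared-cosine density, which minimizes Fisher information on an interval~\cite{bickel}.

Section~2 fixes the setting and Section~3 describes the method. Section~4 contains the lemmas and theorems, with proofs in the appendices. Section~5 discusses their scope, Section~6 gives examples, and Section~7 concludes.

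\begin{table}[t]
\centering
\caption{Error floors for $\Sig=I$. The three middle rows give limits as $d\to\infty$. The last row holds uniformly for $d\geqslant3$ and $2\leqslant k\leqslant2^d$.}
\begin{tabular}{lccc}
\hline
Distribution & Directions & Error floor & Reference\\
\hline\hline
Uniform on a sphere & $\infty$ & $0$ & \cite{shamir,poem,poemes}\\
Random signs & $2^d$ & $1/\sqrt2$ & Section~\ref{sec:ex}\\
Binomial coordinates & $k^d$ & $1/\sqrt k$ & Section~\ref{sec:ex}\\
Best i.i.d.\ coordinates & $k^d$ & $(\pi+o(1))/k$ & Theorem~\ref{thm:exact}\\
Best distribution & $\leqslant k^d$ & $\Theta(\min\{1/k,\sqrt d/k^2\})$ & Theorem~\ref{thm:count}\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, $B(z,\rho)$ is a closed ball, and $\Pi_X$ is the projection onto $X$. For a unit vector $e$, $P_e$ is the projection onto $e^\perp$. A function is \emph{sublinear} if it is convex and positively homogeneous. The letters $c,C$ denote positive absolute constants that may change between lines.

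POEM-ES works inside the range of $\Sig$. We identify this range with $\R^d$, so our $d$ is the rank $r$ of~\cite{poemes}, and we use an eigenbasis:
\[
\Sig=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\quad 1=\sigma_1\geqslant\dots\geqslant\sigma_d>0,\quad d^*\triangleq\tr\Sig,\quad \kappa\triangleq\sigma_d^{-2}.
\]
Finally,
\[
q(\eps)\triangleq\min\{1/\eps,\ d^{1/4}/\sqrt\eps\}.
\]

\subsection{Problem Setting and Assumptions}

\begin{assumption}[Instance]\label{as:inst}
The set $X$ is compact and convex, with diameter $D>0$. Each $F(\cdot;\xi)$ is convex and $L$-Lipschitz on $\R^d$, and $F(x;\cdot)$ is integrable. An oracle call evaluates $F(\cdot;\xi)$ at two chosen points of $\R^d$, for one fresh sample $\xi$.
\end{assumption}
We write $x_\star$ for a solution of~\eqref{eq:prob}.

\begin{definition}[Direction Law]
A direction law is a finitely supported distribution $\nu$ on $\R^d$ that is symmetric about the origin and satisfies $\E_{v\sim\nu}[vv^\top]=I$. Its size is the number of its atoms.
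\end{definition}
Symmetry costs at most a factor of two in size, since the estimator below is even in $v$.

\subsection{Randomized Smoothing}

For a convex $1$-Lipschitz function $h$ on $\R^d$, define
\begin{align*}
\cG[h]&\triangleq\E_{v\sim\nu}\bigl[h(\Sig^{1/2}v)\,\Sig^{-1/2}v\bigr],\\
\mathcal P(h)&\triangleq\bigl\{p:\ \|p\|\leqslant1,\ \ h(y)\geqslant h(0)+\ip py-3\sqrt{d^*}\ \text{ for all }y\bigr\}.
\end{align*}
The first is the mean of the two-point estimator at unit radius. The second is a set of approximate subgradients, which contains the gradients produced by randomized smoothing.

\begin{lemma}\label{lem:smooth}
If $h$ is differentiable and $\E\|Y\|\leqslant\frac32\sqrt{d^*}$, then $\E\nabla h(Y)\in\mathcal P(h)$.
\end{lemma}
\begin{proof}
Average the inequalities $h(y)\geqslant h(Y)+\ip{\nabla h(Y)}{y-Y}\geqslant h(0)+\ip{\nabla h(Y)}y-2\|Y\|$. \qed
\end{proof}
If $h_n\to h$ uniformly, then $\cG[h_n]\to\cG[h]$, and every limit point of vectors $p_n\in\mathcal P(h_n)$ lies in $\mathcal P(h)$. When bounding the distance from $\cG[h]$ to $\mathcal P(h)$, we may therefore mollify and assume that $h$ is smooth with bounded Hessian.

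\section{POEM-ES with Finitely Many Directions}

Algorithm~\ref{alg} is POEM-ES with a general direction law. If $v_t$ is instead uniform on the sphere of radius $\sqrt d$, it is exactly the algorithm of~\cite{poemes}.

\begin{algorithm}[H]
\caption{POEM-ES with direction law $\nu$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in X$, $r_\epsilon\in(0,D]$, $T$, $\Sig$, $\nu$; set $\bar r_{-1}=r_\epsilon$ and $G_{-1}=0$
\For{$t=0,\dots,T-1$}
\State $\bar r_t=\max\{\bar r_{t-1},\|x_t-x_0\|\}$, \quad $\mu_t=\bar r_t\sqrt{d^*/(d(t+1))}$
\State draw $v_t\sim\nu$ and $\xi_t$ independently
\State $g_t=\frac1{2\mu_t}\bigl(F(x_t+\mu_t\Sig^{1/2}v_t;\xi_t)-F(x_t-\mu_t\Sig^{1/2}v_t;\xi_t)\bigr)\Sig^{-1/2}v_t$
\State $G_t=G_{t-1}+\|g_t\|^2$
\State $x_{t+1}=\Pi_X(x_t-\bar r_tg_t/\sqrt{G_t})$, or $x_{t+1}=x_t$ if $G_t=0$
\EndFor
\State define $\bar r_T$ as in line 3, and choose $\tau_T\in\arg\max_{1\leqslant t\leqslant T}\sum_{j<t}\bar r_j/\bar r_t$
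\State \textbf{Output:} $\bar x_{\tau_T}$, where $\bar x_t=\sum_{j<t}\bar r_jx_j/\sum_{j<t}\bar r_j$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Error Floor]
The floor $\cE(\nu,\Sig)$ is the least $\eps$ such that, for every instance in Assumption~\ref{as:inst} and all $x_0,r_\epsilon$,
\[
\limsup_{T\to\infty}f(\bar x_{\tau_T})-f(x_\star)\leqslant\eps LD\quad\text{almost surely.}
\]
The least size of a direction law with $\cE(\nu,\Sig)\leqslant\eps$ is denoted by $N(\eps,\Sig)$.
\end{definition}

Our constructions have independent coordinates. Let $\zeta$ be symmetric with variance one, taking the values $a_1<\dots<a_k$ with positive probabilities $b_1,\dots,b_k$. Write $\zeta^{\otimes d}$ for the law of $d$ independent copies. Put $m_0=m_k=0$ and $m_l=(a_{l+1}-a_l)\E[\zeta\mathbf 1_{\zeta>a_l}]$ for $0<l<k$. Summation by parts gives, for every function $\phi$,
\begin{equation}\label{eq:zb}
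\E[\zeta\phi(\zeta)]=\sum_{l=1}^{k-1}m_l\,\frac{\phi(a_{l+1})-\phi(a_l)}{a_{l+1}-a_l}.
\end{equation}
The weights $m_1,\dots,m_{k-1}$ are positive and sum to one. They are the masses that the zero-bias transform of $\zeta$ gives to the gaps between its atoms. Define
\begin{equation}\label{eq:Delta}
\Delta(\zeta)\triangleq\max\Bigl\{\sum_{l=1}^k(m_{l-1}-b_l)\psi_l:\ \psi_1\leqslant\dots\leqslant\psi_k,\ \Var_b\psi\leqslant1\Bigr\},
\end{equation}
where $\Var_b$ is the variance under the probabilities $b_l$.

To make $\Delta$ small, we choose the weights first. For $k\geqslant2$ let
\begin{equation}\label{eq:zetak}
m_l=\frac2k\sin^2\frac{\pi l}k,\qquad b_l=\frac{m_{l-1}+m_l}2,
\end{equation}
and let $a_1<\dots<a_k$ maximize
\[
\sum_{l=1}^{k-1}m_l\log(a_{l+1}-a_l)-\frac12\sum_{l=1}^kb_la_l^2.
\]
This function is strictly concave and tends to $-\infty$ at the boundary and at infinity. Its maximizer is thus unique, and hence symmetric. The stationarity equations are exactly~\eqref{eq:zb}, and $\phi(a)=a$ shows that the variance is one. We call the resulting variable $\zeta_k$.

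\section{Theoretical Analysis}

We first reduce the floor to properties of the mean estimator. We then state the key lemmas, and end with the theorems.

\subsection{From the Mean Estimator to the Error Floor}

By symmetry of $\nu$, the conditional mean of $g_t$ given the past is
\[
\bar g_t=L\,\cG[h_t],\qquad h_t(y)\triangleq f(x_t+\mu_ty)/(L\mu_t).
\]
Write $\hat x_T=\frac1T\sum_{t<T}x_t$. Inequality~\eqref{eq:regret} below is due to Ivgi et al.~\cite{dog}.

\begin{lemma}[Regret]\label{lem:regret}
For every $y\in X$ and $t\geqslant1$,
\begin{equation}\label{eq:regret}
\sum_{j<t}\bar r_j\ip{g_j}{x_j-y}\leqslant3D\bar r_t\sqrt{G_{t-1}}.
\end{equation}
Almost surely, $\limsup_T\frac1T\sum_{t<T}\ip{\bar g_t}{x_t-y}\leqslant0$, $\bar x_T-\hat x_T\to0$, and $\tau_T\to\infty$.
\end{lemma}

\begin{lemma}[Upper Bound on the Floor]\label{lem:up}
Suppose that each convex $1$-Lipschitz $h$ has some $p\in\mathcal P(h)$ with $\|\cG[h]-p\|\leqslant\delta$. Then
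\begin{equation}\label{eq:step}
f(x_t)-f(x_\star)\leqslant\ip{\bar g_t}{x_t-x_\star}+\delta LD+3L\sqrt{d^*}\mu_t,
\end{equation}
and $\cE(\nu,\Sig)\leqslant\delta$. If $p$ can always be chosen with $\|\cG[h]-p\|\leqslant\delta\sqrt{1-\|p\|^2}$, then $\cE(\nu,\Sig)\leqslant\delta/\sqrt{1+\delta^2}$.
\end{lemma}

For lower bounds we measure the slope that the estimator reports along a direction in which the function is constant. The \emph{transverse bias} is
\[
\beta(\nu)\triangleq\sup_{e,\varphi}\ \bigl|\E_{v\sim\nu}[\varphi(v)\ip ve]\bigr|,
\]
where $e$ is a unit vector and $\varphi$ is sublinear and $1$-Lipschitz with $\varphi=\varphi\circ P_e$.

\begin{lemma}[Lower Bound on the Floor]\label{lem:low}
$\cE(\nu,\Sig)\geqslant\beta(\nu)/\sqrt{\kappa+\beta(\nu)^2}$.
\end{lemma}
These three lemmas are proved in Appendix~\ref{app:dyn}.

\subsection{Key Lemmas}

We start with independent coordinates, where $\Delta$ controls the bias from both sides.

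\begin{lemma}[Independent Coordinates]\label{lem:iid}
Let $\nu=\zeta^{\otimes d}$. For every $\Sig$, each convex $1$-Lipschitz $h$ has some $p\in\mathcal P(h)$ with
\[
\|\cG[h]-p\|\leqslant\Delta(\zeta)\sqrt{1-\|p\|^2}.
\]
Moreover, $\liminf_{d\to\infty}\beta(\zeta^{\otimes d})\geqslant\Delta(\zeta)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:iid}. \end{proof}

\begin{lemma}[Distributions with $k$ Values]\label{lem:k}
We have $\Delta(\zeta_k)\leqslant\pi/k$. Uniformly over all $\zeta$ with $k$ values, $\Delta(\zeta)\geqslant(\pi-o(1))/k$ as $k\to\infty$. For $\nu=\zeta_k^{\otimes d}$ we also have $\E\|g_t\|^2\leqslant20L^2\tr\Sig^{-1}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:k}. \end{proof}

When the number of values is large relative to the dimension, a second-order bound is better.

\begin{lemma}[Quantized Gaussian]\label{lem:gauss}
For each $n\geqslant1$ there is a direction law of size $(2n)^d$ for which each convex $1$-Lipschitz $h$ has some $p\in\mathcal P(h)$ with $\|\cG[h]-p\|\leqslant C\sqrt{\kappa d^*}/n^2$.
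\end{lemma}
\begin{proof} See Appendix~\ref{app:gauss}. \end{proof}

We turn to arbitrary laws. In the next three lemmas, $d\geqslant3$, $\delta>0$, and $\nu$ is a direction law of size $N$ with $\beta(\nu)\leqslant\delta$. Set
\[
\omega\triangleq20\delta+8/\sqrt d.
\]
Define a symmetric probability measure $\lambda$ on the unit sphere by
\[
\int\phi\,d\lambda=\frac1d\,\E\bigl[\|v\|^2\phi(v/\|v\|)\bigr],
\]
where $v=0$ contributes zero. It has at most $N$ atoms, and every pair $(e,\varphi)$ in the definition of $\beta$ satisfies
\begin{equation}\label{eq:test}
d\,\Bigl|\int\varphi(z)\ip ze\,d\lambda(z)\Bigr|\leqslant\delta.
\end{equation}
Averaging~\eqref{eq:test} over $e$ shows that convex functions can hardly distinguish $\lambda$ from a blurred copy of $\lambda$.

\begin{lemma}[Spherical Means]\label{lem:means}
Let $z\sim\lambda$, and let $\chi$ be a uniform unit vector in $z^\perp$. For every smooth convex $1$-Lipschitz function $H$, the function $A(s)=\E H(z\cos s+\chi\sin s)$ is $\omega$-Lipschitz.
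\end{lemma}
\begin{proof} See Appendix~\ref{app:means}. \end{proof}

For a suitable blurring kernel, the logarithm of the blurred density is itself convex. Applying Lemma~\ref{lem:means} to it at all scales shows that $\lambda$ is spread out down to the scale $\omega$.

\begin{lemma}[Local Mass]\label{lem:mass}
For every $\rho>0$,
\[
\int\log\frac{\lambda(B(z,\rho))}{\rho^{d-1}}\,d\lambda(z)\leqslant Cd\Bigl(1+\frac\omega\rho\Bigr).
\]
In particular, $N\geqslant(c/\omega)^{d-1}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:mass}. \end{proof}

This estimate stops improving at $\delta=d^{-1/2}$. Below that value, we raise the test function at atoms on one side of a random equator. Lemma~\ref{lem:mass} limits the effect of this change on atoms on the other side.

\begin{lemma}[Number of Atoms]\label{lem:atoms}
$N\geqslant(c\,q(\delta))^{d-2}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:atoms}. \end{proof}

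We can now state the main results. Their proofs are in Appendix~\ref{app:thm}.

\begin{theorem}[Number of Directions]\label{thm:count}
For all $d\geqslant3$, all $\Sig$ and all $0<\eps\leqslant1/2$,
\[
\boxed{\bigl(c\,q(\eps\sqrt\kappa)\bigr)^{d-2}\leqslant N(\eps,\Sig)\leqslant\min\Bigl\{\Bigl\lceil\frac\pi\eps\Bigr\rceil,\ \frac{C(\kappa d^*)^{1/4}}{\sqrt\eps}\Bigr\}^d.}
\]
If also $\eps\geqslant2^{-d}$, then $\bigl|\frac1d\log_2N(\eps,\Sig)-\log_2q(\eps)\bigr|\leqslant C+\frac12\log_2\kappa$.
\end{theorem}

\begin{theorem}[Exact Floor for Independent Coordinates]\label{thm:exact}
For every symmetric, finitely supported $\zeta$ with variance one,
\[
\sup_{d,\Sig}\cE(\zeta^{\otimes d},\Sig)=\lim_{d\to\infty}\cE(\zeta^{\otimes d},I)=\frac{\Delta(\zeta)}{\sqrt{1+\Delta(\zeta)^2}}.
\]
The infimum of this quantity over all $\zeta$ with $k$ values is at most $\pi/k$, and equals $(\pi+o(1))/k$ as $k\to\infty$.
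\end{theorem}

\begin{theorem}[Convergence Rate]\label{thm:rate}
Under Assumption~\ref{as:inst}, Algorithm~\ref{alg} with $\nu=\zeta_k^{\otimes d}$ satisfies, for all $T\geqslant1$,
\[
\E f(\bar x_{\tau_T})-f(x_\star)\leqslant LD\Biggl(\frac\pi k+C\Bigl(1+\log\frac D{r_\epsilon}\Bigr)\sqrt{\frac{\tr\Sig^{-1}}T}\Biggr).
\]
\end{theorem}

\begin{remark}
We have $\tr\Sig^{-1}\leqslant d\kappa$, whereas the high-probability query bound of~\cite{poemes} has the factor $d^2\kappa+d^*$. For $\Sig=I$, the second term in Theorem~\ref{thm:rate} is the optimal two-point rate~\cite{djww,shamir}, up to the logarithm.
\end{remark}

\section{Structural Considerations}

\subsection{Finite Formulas for Subgradients}

The count also has a meaning that involves no algorithm or domain. Let $h_K$ be the support function of a compact convex set $K\subseteq B(0,1)$, and put $s_\nu(K)=\E[h_K(v)v]$. For $K=\partial f(x)$, this is the limit of the mean two-point estimator as the radius tends to zero. For spherical $v$, it is the Steiner point of $K$~\cite{schneider}.

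\begin{corollary}
Let $d\geqslant3$ and $0<\eps\leqslant1/2$. The least size of a direction law with $\operatorname{dist}(s_\nu(K),K)\leqslant\eps$ for all such $K$ lies between $(c\,q(\eps))^{d-2}$ and $(C\,q(\eps))^d$.
\end{corollary}
\begin{proof}
Take $\Sig=I$. Homogeneity gives $\mathcal P(h_K)=K$, so Lemmas~\ref{lem:iid}--\ref{lem:gauss} give the upper bound. Each $\varphi$ in the definition of $\beta$ equals $h_K$ for some $K\subseteq B(0,1)\cap e^\perp$. The hypothesis therefore implies $\beta(\nu)\leqslant\eps$, and Lemma~\ref{lem:atoms} applies. \qed
\end{proof}
Thus no choice of finitely many directions and weights in $s_\nu$ extends the exact planar formula of~\cite{ky} to $d\geqslant3$.

\subsection{Scope of the Lower Bounds}

The hard instances in Lemma~\ref{lem:low} are noiseless, and they work for any positive smoothing radii. Averaging a batch of directions with marginal law $\nu$ does not help, because $\bar g_t$ is unchanged.

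The domain of these instances is a segment along a kink of the objective. The assumptions of~\cite{poem,poemes} allow such a domain. We do not determine the floor on a prescribed domain such as a ball, where the fluctuations of the iterates may provide additional smoothing. The lower bounds also concern the estimator of Algorithm~\ref{alg}, whose step direction is linear in the perturbation. They do not cover estimators that separately randomize the base point, as in~\cite{djww}.

\section{Examples}\label{sec:ex}

\paragraph{Random signs.} For $d=3$ and $f(x)=\max_ix_i$, the mean estimator at the origin is $(\frac14,\frac14,\frac14)$ for every radius, while all subgradients have coordinate sum one. In~\eqref{eq:Delta} we have $b_1=b_2=\frac12$ and $m_1=1$, so $\Delta=1$. The floor therefore tends to $1/\sqrt2$ as $d\to\infty$. For comparison, every feasible point has relative error at most one.

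\paragraph{Binomial coordinates.} Let $\zeta$ be a normalized sum of $k-1$ independent signs. Then $m_l=\binom{k-2}{l-1}2^{2-k}$, which gives $m_{l-1}-b_l=b_la_l/\sqrt{k-1}$. By Cauchy--Schwarz, $\psi_l=a_l$ is optimal in~\eqref{eq:Delta}. Hence $\Delta=1/\sqrt{k-1}$, and the limiting floor is exactly $1/\sqrt k$.

\paragraph{Uniform grids.} For $k$ equally spaced and equally likely values, $m_l$ is proportional to $l(k-l)$. A multiple of $\psi_l=\mathbf 1_{l>k/4}$ gives $\Delta\geqslant\sqrt3/8-o(1)$. Refining the grid thus leaves a limiting floor above $0.2$.

\section{Conclusion}

For a well-conditioned ellipsoid and $\eps\geqslant2^{-d}$, POEM-ES needs $\log_2q(\eps)+\mathcal O(1)$ bits per coordinate to index its directions if its floor is to be at most $\eps$. Independent coordinates attain this count, and their worst-case floor is known exactly. We leave open the exact exponent of $\eps$ in fixed dimension and the sharp dependence on a badly conditioned spectrum.

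\appendix
\section{Proofs of the Lemmas of Section 4}

\subsection{Proofs of Lemmas \ref{lem:regret}, \ref{lem:up} and \ref{lem:low}}\label{app:dyn}

\paragraph{Lemma~\ref{lem:regret}.} Put $s_j=\|x_j-y\|$. Rounds with $G_j=0$ contribute nothing. In the other rounds, nonexpansiveness of $\Pi_X$ gives
\[
2\bar r_j\ip{g_j}{x_j-y}\leqslant\sqrt{G_j}(s_j^2-s_{j+1}^2)+\bar r_j^2\|g_j\|^2/\sqrt{G_j}.
\]
Over $j<t$, the first terms sum to at most $\sqrt{G_{t-1}}(\max_{j\leqslant t}s_j^2-s_t^2)\leqslant4D\bar r_t\sqrt{G_{t-1}}$. The second terms sum to at most $2\bar r_t^2\sqrt{G_{t-1}}$. This proves~\eqref{eq:regret}.

Since $\nu$ has finite support, the $g_t$ are uniformly bounded and $G_t=\mathcal O(t)$. The weights $\bar r_t$ increase to a limit in $[r_\epsilon,D]$, so weighted and plain averages of any bounded sequence differ by $o(1)$. The strong law for bounded martingale differences lets us replace $g_t$ by $\bar g_t$. Finally, $\tau_T\geqslant\sum_{j<\tau_T}\bar r_j/\bar r_{\tau_T}\geqslant Tr_\epsilon/D$. \qed

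\paragraph{Lemma~\ref{lem:up}.} Choose $p_t\in\mathcal P(h_t)$ as in the hypothesis, and let $\alpha_t=\ip{p_t}{x_t-x_\star}/D$. The definition of $\mathcal P(h_t)$, with $y=(x_\star-x_t)/\mu_t$, gives
\[
f(x_t)-f(x_\star)\leqslant LD\alpha_t+3L\sqrt{d^*}\mu_t.
\]
This implies~\eqref{eq:step}. Averaging and applying Lemma~\ref{lem:regret} gives $\cE\leqslant\delta$.

Under the stronger hypothesis, $|\alpha_t|\leqslant\|p_t\|$ yields
\[
\ip{\bar g_t}{x_t-x_\star}\geqslant LD\Bigl(\alpha_t-\delta\sqrt{1-\alpha_t^2}\Bigr).
\]
The right side is convex in $\alpha_t$. By Lemma~\ref{lem:regret}, every limit point $\alpha$ of $\frac1T\sum_{t<T}\alpha_t$ satisfies $\alpha\leqslant\delta\sqrt{1-\alpha^2}$. Thus $\alpha\leqslant\delta/\sqrt{1+\delta^2}$. \qed

\paragraph{Lemma~\ref{lem:low}.} Let $0<b<\beta(\nu)$. After changing the sign of $e$ if necessary, there is an admissible pair with $\E[\varphi(v)\ip ve]<-b$. Put $a=\Sig^{1/2}e/\|\Sig^{1/2}e\|$ and
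\[
X=\{sa:0\leqslant s\leqslant1\},\qquad F(x;\xi)=f(x)=\varphi(\Sig^{-1/2}x)+b\ip ax.
\]
The first summand is $\sqrt\kappa$-Lipschitz and constant along $a$. So we may take $L=\sqrt{\kappa+b^2}$, and we have $D=1$ and $x_\star=0$. For $x\in X$, homogeneity gives $\varphi(\Sig^{-1/2}x+\mu v)=\mu\varphi(v)$. Therefore
\[
\ip{\bar g_t}a=\frac{\E[\varphi(v)\ip ve]}{\|\Sig^{1/2}e\|}+b,
\]
which is a negative constant because $\|\Sig^{1/2}e\|\leqslant1$. Lemma~\ref{lem:regret} with $y=a$ forces $\hat x_T\to a$. Hence $f(\bar x_{\tau_T})-f(x_\star)\to b$ almost surely. Let $b\uparrow\beta(\nu)$. \qed

\subsection{Proof of Lemma \ref{lem:iid}}\label{app:iid}

Write $\Delta=\Delta(\zeta)$. By symmetry, $b_l=b_{k+1-l}$ and $m_l=m_{k-l}$. Apply~\eqref{eq:Delta} to a nondecreasing $\psi$ and to its reflection $(-\psi_{k+1-l})_l$. This gives
\begin{equation}\label{eq:two}
-\Delta\sqrt{\Var_b\psi}\leqslant\sum_l(m_l-b_l)\psi_l\leqslant\sum_l(m_{l-1}-b_l)\psi_l\leqslant\Delta\sqrt{\Var_b\psi}.
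\end{equation}

\paragraph{Upper bound.} Let $h$ be smooth, and put $u=\Sig^{1/2}v$ and $p=\E\nabla h(u)$. By Lemma~\ref{lem:smooth}, $p\in\mathcal P(h)$. Fix $i$, and let $\phi(a)$ be the expectation of $h(u)/\sigma_i$ with $v_i$ set to $a$. Then $\phi$ is convex, $\cG[h]_i=\E[\zeta\phi(\zeta)]$, and
\[
\psi_l\triangleq\phi'(a_l)=\E[\partial_ih(u)\mid v_i=a_l],\qquad p_i=\sum_lb_l\psi_l.
\]
The $l$-th difference quotient in~\eqref{eq:zb} lies between $\psi_l$ and $\psi_{l+1}$. So~\eqref{eq:two} gives
\[
|\cG[h]_i-p_i|^2\leqslant\Delta^2\Var_b\psi\leqslant\Delta^2\Var\partial_ih(u).
\]
The last variances sum to $\E\|\nabla h(u)\|^2-\|p\|^2\leqslant1-\|p\|^2$.

\paragraph{Lower bound.} Let $\psi$ attain the maximum in~\eqref{eq:Delta}, and let $\operatorname{top}_n(x)$ be the sum of the $n$ largest coordinates of $x$. For large $d$, put $n_l=\lceil d\Pr(\zeta>a_l)+d^{2/3}\rceil$ and
\[
\varphi(x)=\frac1{\sqrt d}\sum_{l=1}^{k-1}(\psi_{l+1}-\psi_l)\Bigl(\operatorname{top}_{n_l}(x)-\frac{n_l}d\sum_ix_i\Bigr).
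\]
This function is sublinear and constant along $e=(1,\dots,1)/\sqrt d$. At a point with distinct coordinates, $\sqrt d\,\nabla\varphi$ is obtained by centering a vector in which $\psi_l$ occupies a fraction $b_l+o(1)$ of the positions. Thus $\varphi$ is $(1+o(1))$-Lipschitz.

By Hoeffding's inequality, outside an event whose probability decays faster than any power of $d$, the $n_l$-th largest coordinate of $v$ equals $a_l$ for all $l<k$. In that case $\operatorname{top}_{n_l}(v)=n_la_l+\sum_i(v_i-a_l)_+$. All quantities involved are polynomially bounded in $d$, and~\eqref{eq:zb} gives $\E[\zeta(\zeta-a_l)_+]=\sum_{j>l}m_{j-1}$. Hence
\[
\E[\varphi(v)\ip ve]\longrightarrow\sum_{l=1}^{k-1}(\psi_{l+1}-\psi_l)\sum_{j>l}(m_{j-1}-b_j)=\sum_j(m_{j-1}-b_j)\psi_j=\Delta.
\]
This proves the lower bound. \qed

\subsection{Proof of Lemma \ref{lem:k}}\label{app:k}

\paragraph{The value at $\zeta_k$.} Since $\sum_l(m_{l-1}-b_l)=0$, Cauchy--Schwarz and~\eqref{eq:zetak} give
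\[
\Delta(\zeta_k)^2\leqslant\sum_{l=1}^k\frac{(m_l-m_{l-1})^2}{2(m_l+m_{l-1})}\leqslant\sum_{l=1}^k(\sqrt{m_l}-\sqrt{m_{l-1}})^2=4\sin^2\frac\pi{2k}\leqslant\frac{\pi^2}{k^2}.
\]

\paragraph{Optimality.} We may assume $\Delta=\Delta(\zeta)\leqslant4/k$. Fix $0<\gamma<\pi$, and let implied constants depend only on $\gamma$. Put $\psi_l=\tan(\gamma(l/k-1/2))$ and $Q=\sum_lb_l\psi_l^2$. The sequence $\psi_l^2$ is a difference of two bounded nondecreasing sequences, so~\eqref{eq:two} gives $\sum_lm_l\psi_l^2=Q+\mathcal O(1/k)$. Applying~\eqref{eq:two} to $\psi$ and using $\tan'=1+\tan^2$, we obtain
\[
\Delta(1+Q)\geqslant2\Delta\sqrt Q\geqslant\sum_{l=1}^{k-1}m_l(\psi_{l+1}-\psi_l)=\frac\gamma k\bigl(1+Q+\mathcal O(1/k)\bigr).
\]
Thus $k\Delta\geqslant\gamma-\mathcal O(1/k)$, where $\gamma<\pi$ is arbitrary.

\paragraph{Second moment.} Let $\zeta,\zeta'$ be independent copies of $\zeta_k$. Taking $\phi(a)=a^3$ in~\eqref{eq:zb} gives $\E\zeta^4\leqslant\frac32\sum_lm_l(a_l^2+a_{l+1}^2)=3$. Next let $\phi$ be smooth and convex, and let $\Phi'=(\phi')^2$. As in~\cite{cacoullos}, Cauchy--Schwarz gives
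\begin{align*}
\Var\phi(\zeta)&\leqslant\tfrac12\E\bigl[(\zeta-\zeta')(\Phi(\zeta)-\Phi(\zeta'))\bigr]=\E[\zeta\Phi(\zeta)]\\
&\leqslant\sum_lm_l\bigl(\phi'(a_l)^2+\phi'(a_{l+1})^2\bigr)=2\E\phi'(\zeta)^2.
\end{align*}
By the Efron--Stein inequality and mollification, $\Var H(v)\leqslant2$ for every convex $1$-Lipschitz $H$.

Condition on the past and on $\xi_t$, and take $H(v)=F(x_t+\mu_t\Sig^{1/2}v;\xi_t)/(L\mu_t)$. Its odd part $O(v)=(H(v)-H(-v))/2$ is $1$-Lipschitz and has $\E O^2\leqslant2$. Let $O_i$ be the average of $O$ over $v_i$. Then $O_i$ is independent of $v_i$, and $|O-O_i|\leqslant|v_i|+1$. Hence
\[
\E[O^2v_i^2]\leqslant2\E O_i^2+4\E[v_i^4+v_i^2]\leqslant20.
\]
It remains to note that $\|g_t\|^2=L^2\sum_i\sigma_i^{-2}O^2v_i^2$. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Put $t_l=l/(n-l)$ for $0\leqslant l<n$, and $t_n=\infty$. Up to endpoints, the $2n$ cells $\pm(t_l,t_{l+1})$ partition $\R$. Let $Z$ be standard Gaussian in $\R^d$, and let $V_j$ be the conditional mean of $Z_j$ given its cell. A bounded cell has length at most $2(1+t_l)^2/n$, and the mean of the last cell is at most $t_{n-1}+1$. In particular, $|V_j|\leqslant C(1+Z_j^2)$.

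On a positive cell $(a,b)$ with conditional mean $\bar a$, define the Stein kernel
\[
\Lambda(x)=e^{x^2/2}\int_x^b(y-\bar a)e^{-y^2/2}\,dy,
\]
and extend it evenly. Integration by parts on each cell gives, for Lipschitz $\phi$,
\begin{equation}\label{eq:stein}
\E[(Z_j-V_j)\phi(Z)\mid V]=\E[\Lambda(Z_j)\partial_j\phi(Z)\mid V].
\end{equation}
We have $\Lambda\geqslant0$. Also $\Lambda\leqslant(b-a)^2$, because the density decreases on the cell, and $\Lambda\leqslant1$, because $\bar a\geqslant0$. Using the second bound on the last cell, where $1+x\geqslant n$, we get
\[
0\leqslant\Lambda(x)\leqslant32(1+x^4)/n^2.
\]

Let $h$ be smooth, convex and $1$-Lipschitz, and set $H(z)=h(\Sig^{1/2}z)$. Put $\gamma_j=(\E[\partial_jh(\Sig^{1/2}Z)^2])^{1/2}$, so that $\sum_j\gamma_j^2\leqslant1$. With $J=\E[H(Z)\mid V]-H(V)$, Gaussian integration by parts gives
\begin{equation}\label{eq:split}
\E\nabla H(Z)-\E[H(V)V]=\E[H(Z)(Z-V)]+\E[JV].
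\end{equation}
By~\eqref{eq:stein}, the $j$-th coordinate of the first term on the right is at most $C\gamma_j/n^2$ in absolute value. So this term has norm at most $C/n^2$.

For the second term, convexity and~\eqref{eq:stein} give
\[
0\leqslant J\leqslant\E[\ip{\nabla H(Z)}{Z-V}\mid V]=\sum_j\E[\Lambda(Z_j)\partial_{jj}H(Z)\mid V].
\]
Fix a unit vector $e$, and let $U_j=|\sum_{i\ne j}e_iV_i|$. This variable is independent of $Z_j$, with $\E U_j^2\leqslant1$. Put $R_j=(1+Z_j^4)(U_j+1+Z_j^2)$. Since $\partial_{jj}H\geqslant0$, another integration by parts in $Z_j$ yields
\begin{align*}
|\E[J\ip Ve]|&\leqslant\frac C{n^2}\sum_j\E[R_j\,\partial_{jj}H(Z)]=\frac C{n^2}\sum_j\E[(Z_jR_j-\partial_jR_j)\,\partial_jH(Z)]\\
&\leqslant\frac C{n^2}\sum_j\sigma_j\gamma_j\leqslant\frac{C\sqrt{d^*}}{n^2}.
\end{align*}
Multiplying~\eqref{eq:split} by $\Sig^{-1/2}$, we conclude that
\begin{equation}\label{eq:gq}
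\bigl\|\E\nabla h(\Sig^{1/2}Z)-\E[h(\Sig^{1/2}V)\Sig^{-1/2}V]\bigr\|\leqslant C\sqrt{\kappa d^*}/n^2.
\end{equation}

It remains to normalize. Let $s=(\E V_1^2)^{1/2}$. Then $1-s^2=\E\Lambda(Z_1)\leqslant C/n^2$. Also $s^2\geqslant2/\pi$, because the cell determines the sign. Let $\nu$ be the law of $V/s$. Applying~\eqref{eq:gq} to $y\mapsto s\,h(y/s)$ gives $\|p-s^2\cG[h]\|\leqslant C\sqrt{\kappa d^*}/n^2$, where $p=\E\nabla h(\Sig^{1/2}Z/s)$. Lemma~\ref{lem:smooth} shows that $p\in\mathcal P(h)$, and the bounds on $s$ finish the proof. \qed

\subsection{Proof of Lemma \ref{lem:means}}\label{app:means}

\paragraph{Coordinates.} Let $W_j=\int_{-\pi/2}^{\pi/2}\cos^j\theta\,d\theta$. Then $W_d/W_{d-2}=(d-1)/d$ and $1\leqslant\sqrt d\,W_{d-2}\leqslant5$. A uniform unit vector $e$ independent of $z$ can be written as
\[
e=z\sin\theta+\chi\cos\theta,
\]
where $\theta$ is independent of $(z,\chi)$ and has density $\cos^{d-2}\theta/W_{d-2}$ on $(-\pi/2,\pi/2)$. Write $\tilde z=P_ez/\|P_ez\|$. Then $\|P_ez\|=\cos\theta$ and $\tilde z=z\cos\theta-\chi\sin\theta$. Therefore, for every $s$,
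\begin{equation}\label{eq:rot}
\tilde z\cos s+e\sin s=z\cos(s-\theta)+\chi\sin(s-\theta).
\end{equation}

\paragraph{A test function.} We may assume $H(0)=0$. Fix $e$ and $s$, and put $\phi(y)=H(y\cos s+e\sin s)$ for $y\in e^\perp$. For unit $a\in e^\perp$, the number $c_a=\phi(a)-\ip{\nabla\phi(a)}a$ lies in $[-2,2]$. By convexity of $\phi$,
\[
\varphi(y)\triangleq\|y\|\phi(y/\|y\|)+2\|y\|=\max_{\|a\|=1}\bigl\{\ip{\nabla\phi(a)}y+(c_a+2)\|y\|\bigr\}.
\]
So $\varphi\circ P_e$ is sublinear and $5$-Lipschitz.

Insert this function in~\eqref{eq:test} and average over $e$. The even term $2\|P_ez\|$ contributes zero, since $\lambda$ is symmetric. By~\eqref{eq:rot} and integration by parts,
\begin{align*}
5\delta&\geqslant\frac1{W_{d-2}}\Bigl|\int_{-\pi/2}^{\pi/2}d\sin\theta\cos^{d-1}\theta\,A(s-\theta)\,d\theta\Bigr|\\
&=\frac1{W_{d-2}}\Bigl|\int_{-\pi/2}^{\pi/2}\cos^d\theta\,A'(s-\theta)\,d\theta\Bigr|.
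\end{align*}
Thus $|\E A'(s-\vartheta)|\leqslant10\delta$ for all $s$, where $\vartheta$ has density $\cos^d\vartheta/W_d$.

\paragraph{Removing the average.} Integration by parts gives $d\,\E[\vartheta\tan\vartheta]=1$, so $\E\vartheta^2\leqslant1/d$. Hence $\Pr(|\vartheta|>\eta)\leqslant1/4$ for $\eta=2/\sqrt d$. Along a great circle $x(s)$ we have $x''=-x$. Convexity and the Lipschitz bound on $H$ therefore give $A''\geqslant-1$.

Since $A$ is even and periodic, $M=\max|A'|$ equals $A'(s_0)$ for some $s_0$. Take $s=s_0+\eta$. Then $A'(s-\vartheta)\geqslant M-2\eta$ when $|\vartheta|\leqslant\eta$, and $A'(s-\vartheta)\geqslant-M$ always. It follows that $10\delta\geqslant M/2-2\eta$, which is $M\leqslant\omega$. \qed

\subsection{Proof of Lemma \ref{lem:mass}}\label{app:mass}

Let $dx$ denote the uniform probability measure on the unit sphere. For $t>0$ define
\[
p_t(x)=\frac1{Z_t}\int e^{t(\ip xz-1)}\,d\lambda(z),\qquad Z_t=\int e^{t(x_1-1)}\,dx.
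\]
The function $\frac1t\log p_t$ is smooth, convex and $1$-Lipschitz on $\R^d$. On the sphere, $p_t$ is the density of $z\cos S_t+\chi\sin S_t$. Here $S_t\in[0,\pi]$ is independent of $(z,\chi)$, with density proportional to $w(s)=e^{t\cos s}\sin^{d-2}s$.

For $d\geqslant3$,
\[
\frac{(w(s)\tan(s/2))'}{w(s)}=\frac{1+(d-2)\cos s}{1+\cos s}-t(1-\cos s)\leqslant\frac d2-t(1-\cos s).
\]
The function $w(s)\tan(s/2)$ is nonnegative and vanishes at zero. Multiplying by $w$ and integrating thus gives $\E(1-\cos S_t)\leqslant d/(2t)$. Since $1-\cos s\geqslant2s^2/\pi^2$, we get $\E S_t\leqslant2\sqrt{d/t}$.

Let $J(t)=\int p_t\log p_t\,dx$. Nonnegativity of relative entropy gives $\int p_{t/4}\log p_t\,dx\leqslant J(t/4)$. By Lemma~\ref{lem:means} with $H=\frac1t\log p_t$,
\[
J(t)-J(t/4)\leqslant\int(p_t-p_{t/4})\log p_t\,dx\leqslant t\omega(\E S_t+\E S_{t/4})\leqslant6\omega\sqrt{dt}.
\]
Sum this over $t,t/4,t/16,\dots$ and use $J(0+)=0$. The result is $J(t)\leqslant12\omega\sqrt{dt}$. One more use of Lemma~\ref{lem:means} gives
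\begin{equation}\label{eq:ent}
\int\log p_t\,d\lambda\leqslant J(t)+t\omega\,\E S_t\leqslant14\omega\sqrt{dt}.
\end{equation}

Now take $t=d/\rho^2$. For unit $z$ we have $p_t(z)\geqslant e^{-d/2}\lambda(B(z,\rho))/Z_t$, and
\[
Z_t\leqslant\sqrt d\int_0^\infty e^{-2ts^2/\pi^2}s^{d-2}\,ds=\frac{\sqrt d}2\,\Gamma\Bigl(\frac{d-1}2\Bigr)\Bigl(\frac{\pi^2}{2t}\Bigr)^{(d-1)/2}\leqslant(C\rho)^{d-1}.
\]
Substitution in~\eqref{eq:ent} proves the first claim. For the second, take $\rho=\omega$ and use the entropy bound $\int\log\lambda(\{z\})\,d\lambda(z)\geqslant-\log N$. \qed

\subsection{Proof of Lemma \ref{lem:atoms}}\label{app:atoms}

Write $q=q(\delta)$. If $q\leqslant104\sqrt d$, then $\omega\leqslant C/q$. Lemma~\ref{lem:mass} gives $N\geqslant\max\{1,(cq)^{d-1}\}$, which suffices. So assume $q>104\sqrt d$. Then $\delta<d^{-1/2}$, $q=d^{1/4}/\sqrt\delta$ and $\omega\leqslant28/\sqrt d$. Put
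\[
\alpha=13/q<1/(8\sqrt d),\qquad\rho=5/\sqrt d.
\]

\paragraph{Step 1: a typical atom has few neighbors.} Let $z\sim\lambda$, let $N(z)$ count the atoms of $\lambda$ in $B(z,\rho)$, and set $Y=\lambda(B(z,\rho))/\rho^{d-1}$.

The integral of $1/\lambda(B(z,\rho))$ against $\lambda$, over any set of diameter at most $\rho$, is at most one. The sphere is covered by at most $(1+4/\rho)^d\leqslant(C/\rho)^{d-1}$ such sets. A ball of radius $\rho$ is covered by at most $5^d$ of them. Applying the latter fact to the ball around each atom, we obtain
\[
\E Y^{-1}\leqslant C^d,\qquad\E\frac{N(z)}{\lambda(B(z,\rho))}\leqslant5^dN.
\]
Lemma~\ref{lem:mass} gives $\E\log Y\leqslant Cd$. By Jensen's inequality,
\begin{align*}
\E(\log Y)_+&\leqslant\E\log Y+\log(1+\E Y^{-1})\leqslant Cd,\\
\E\Bigl(\log\frac{N(z)}{N\rho^{d-1}}\Bigr)_+&\leqslant\E(\log Y)_++\log(1+5^d)\leqslant Cd.
\end{align*}
Markov's inequality now shows that, for a larger absolute constant,
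\begin{equation}\label{eq:nbr}
\Pr\bigl(N(z)>C^dN\rho^{d-1}\bigr)\leqslant1/200.
\end{equation}

\paragraph{Step 2: small bias forces collisions.} Draw $e$ uniformly, and use the coordinates of Appendix~\ref{app:means}. Thus $\theta=\arcsin\ip ze$ is the latitude of $z$. Let $\mathcal A$ be the set of atoms with latitude in $[1/\sqrt d,2/\sqrt d]$, and define
\[
\varphi(x)=\max\Bigl\{\|P_ex\|\cos\alpha,\ \max_{y\in\mathcal A}\ip{\tilde y}x\Bigr\},
\]
where an empty maximum is $-\infty$. This function is admissible in~\eqref{eq:test}. On the sphere,
\[
\varphi(z)=\cos\theta\,\bigl(\cos\alpha+(1-\cos\alpha)\psi(z)\bigr)
\]
for a function $\psi$ with values in $[0,1]$ that equals one on $\mathcal A$. By symmetry of $\lambda$ and~\eqref{eq:test},
\begin{equation}\label{eq:drift}
\delta\geqslant d(1-\cos\alpha)\,\E[\psi(z)\sin\theta\cos\theta].
\end{equation}

Say that a \emph{collision} occurs if $-2/\sqrt d\leqslant\theta<0$ and $\psi(z)>0$. Let $P$ be its probability. For $0\leqslant t\leqslant\pi/2$ we have $\E[\sin\theta\cos\theta\,\mathbf 1_{\theta>t}]=\cos^dt/(dW_{d-2})$. Keep the contribution of $\mathcal A$, and bound the negative contributions of $\{\theta<-2/\sqrt d\}$ and of collisions. This gives
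\[
\E[\psi(z)\sin\theta\cos\theta]\geqslant\frac{\cos^d(1/\sqrt d)-2\cos^d(2/\sqrt d)}{dW_{d-2}}-\frac{2P}{\sqrt d}\geqslant\frac1{\sqrt d}\Bigl(\frac1{25}-2P\Bigr),
\]
because $\cos^d(1/\sqrt d)\geqslant1/2$ and $\cos^d(2/\sqrt d)\leqslant\exp(-2)$. If $P\leqslant1/100$, then~\eqref{eq:drift} and $1-\cos\alpha\geqslant\alpha^2/3$ imply
\[
\delta\geqslant\sqrt d\,\alpha^2/150=169\delta/150,
\]
which is impossible. Hence $P>1/100$.

\paragraph{Step 3: collisions need many neighbors.} In a collision, some $y\in\mathcal A$ satisfies $\ip{\tilde y}{\tilde z}>\cos\alpha$, so $\|\tilde y-\tilde z\|\leqslant\alpha$. Let $\theta'$ be the latitude of $y$, and put $s=\theta'-\theta\in[1/\sqrt d,4/\sqrt d]$. Since $y=\tilde y\cos\theta'+e\sin\theta'$, identity~\eqref{eq:rot} gives
\[
\|y-z\cos s-\chi\sin s\|\leqslant\alpha.
\]
In particular, $y\in B(z,\rho)$. Because $s\leqslant4/\sqrt3$, we also have $\sin s\geqslant s/4>\alpha$. Projecting onto $z^\perp$ shows that $P_zy\neq0$ and
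\[
\Bigl\|\chi-\frac{P_zy}{\|P_zy\|}\Bigr\|\leqslant\frac{2\alpha}{\sin s}\leqslant8\alpha\sqrt d.
\]
Given $z$, the vector $\chi$ is uniform on a sphere of dimension $d-2$. For each fixed $y$, the last event therefore has probability at most $(C\alpha\sqrt d)^{d-2}$. A union bound over the $N(z)$ candidates, together with~\eqref{eq:nbr}, gives
\[
\frac1{100}<P\leqslant\frac1{200}+C^dN\rho^{d-1}(C\alpha\sqrt d)^{d-2}.
\]
Since $\rho\sqrt d=5$ and $d\leqslant3(d-2)$, we conclude that $N\geqslant(c/\alpha)^{d-2}=(cq/13)^{d-2}$. \qed

\section{Proofs of the Theorems}\label{app:thm}

\subsection{Proof of Theorem \ref{thm:count}}

If $\cE(\nu,\Sig)\leqslant\eps\leqslant1/2$, Lemma~\ref{lem:low} gives $\beta(\nu)\leqslant2\eps\sqrt\kappa$. Lemma~\ref{lem:atoms} then gives the lower bound.

By Lemmas~\ref{lem:up}, \ref{lem:iid} and~\ref{lem:k}, the law $\zeta_k^{\otimes d}$ with $k=\lceil\pi/\eps\rceil$ has floor at most $\eps$. So does the law of Lemma~\ref{lem:gauss} with $n=\lceil C(\kappa d^*)^{1/4}/\sqrt\eps\rceil$. This proves the upper bound.

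For the last assertion, use $q(\eps\sqrt\kappa)\geqslant q(\eps)/\sqrt\kappa$, $d^*\leqslant d$, and $\log_2q(\eps)\leqslant d$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Lemmas~\ref{lem:up} and~\ref{lem:iid} give $\cE(\zeta^{\otimes d},\Sig)\leqslant\Delta/\sqrt{1+\Delta^2}$ for all $d$ and $\Sig$. Lemmas~\ref{lem:low} and~\ref{lem:iid} give the matching lower limit for $\Sig=I$. The claim about $k$ values follows from Lemma~\ref{lem:k}. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\ell=1+\log(D/r_\epsilon)$ and $\tau=\tau_T$. The error never exceeds $LD$, so we may assume $T\geqslant2\ell$. Every positive nondecreasing sequence $a_0,\dots,a_T$ satisfies
\[
\max_{t\leqslant T}\sum_{j<t}\frac{a_j}{a_t}\geqslant\frac1{\mathrm e}\Bigl(\frac T{1+\log(a_T/a_0)}-1\Bigr)
\]
(Ivgi et al.~\cite{dog}; see also~\cite[Lemma~7]{poem}). Hence $\bar r_\tau/\sum_{t<\tau}\bar r_t\leqslant C\ell/T$.

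Define the martingale $M_t=\sum_{j<t}\ip{\bar g_j-g_j}{x_j-x_\star}$. Since $\bar r_t$ is nondecreasing, summation by parts gives $\sum_{t<\tau}\bar r_t(M_{t+1}-M_t)\leqslant2\bar r_\tau\max_{t\leqslant T}|M_t|$. By Lemmas~\ref{lem:iid} and~\ref{lem:k}, inequality~\eqref{eq:step} holds with $\delta=\pi/k$. Average it over $t<\tau$ with weights $\bar r_t$, and use~\eqref{eq:regret} and $\sqrt{d^*}\mu_t\leqslant D\sqrt{d/(t+1)}$. We obtain
\[
f(\bar x_\tau)-f(x_\star)\leqslant\frac{\pi LD}k+\frac{C\ell}T\Bigl(D\sqrt{G_{T-1}}+\max_{t\leqslant T}|M_t|+LD\sqrt{dT}\Bigr).
\]
Doob's inequality gives $\E\max_{t\leqslant T}|M_t|\leqslant2D\sqrt{\E G_{T-1}}$, and Lemma~\ref{lem:k} gives $\E G_{T-1}\leqslant20L^2T\tr\Sig^{-1}$. Since $d\leqslant\tr\Sig^{-1}$, the theorem follows. \qed

\begin{thebibliography}{99}
\bibitem{bickel} Bickel, P.J.: Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist. 9 (1981)
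\bibitem{cacoullos} Cacoullos, T.: On upper and lower bounds for the variance of a function of a random variable. Ann. Probab. 10 (1982)
\bibitem{djww} Duchi, J.C., Jordan, M.I., Wainwright, M.J., Wibisono, A.: Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inform. Theory 61 (2015)
\bibitem{fkm} Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: SODA (2005)
\bibitem{gr} Goldstein, L., Reinert, G.: Stein's method and the zero bias transformation with application to simple random sampling. Ann. Appl. Probab. 7 (1997)
\bibitem{hfm} He, Y., Fu, M.C., Marcus, S.I.: Convergence of simultaneous perturbation stochastic approximation for nondifferentiable optimization. IEEE Trans. Automat. Control 48 (2003)
\bibitem{hnw} Hinrichs, A., Novak, E., Wo\'zniakowski, H.: The curse of dimensionality for the class of monotone functions and for the class of convex functions. J. Approx. Theory 163 (2011)
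\bibitem{dog} Ivgi, M., Hinder, O., Carmon, Y.: DoG is SGD's best friend: a parameter-free dynamic step size schedule. In: ICML (2023)
\bibitem{klr} Kagan, A.M., Linnik, Yu.V., Rao, C.R.: On a characterization of the normal law based on a property of the sample average. Sankhy\=a A 27 (1965)
\bibitem{knp} Katscher, C., Novak, E., Petras, K.: Quadrature formulas for multivariate convex functions. J. Complexity 12 (1996)
\bibitem{ky} Khan, K.A., Yuan, Y.: Constructing a subgradient from directional derivatives for functions of two variables. arXiv:2001.10670 (2020)
\bibitem{mh} Ma, S., Huang, H.: Revisiting zeroth-order optimization: minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975 (2025)
\bibitem{ns} Nesterov, Yu., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. 17 (2017)
\bibitem{seeds} Qin, Z., et al.: Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes. In: ICML (2024)
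\bibitem{poem} Ren, K., Luo, L.: A parameter-free and near-optimal zeroth-order algorithm for stochastic convex optimization. arXiv:2502.05600 (2025)
\bibitem{schneider} Schneider, R.: Convex Bodies: The Brunn--Minkowski Theory, 2nd edn. Cambridge University Press (2014)
\bibitem{shamir} Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. 18 (2017)
\bibitem{poemes} Sholokhov, A., Rogozin, A.: Parameter-free zeroth-order optimization with ellipsoidal sampling. arXiv:2609.38561 (2026)
\bibitem{spall} Spall, J.C.: Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE Trans. Automat. Control 37 (1992)
\end{thebibliography}
\end{document}
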